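# RANDOMIZED GRADIENT AVERAGING ACCELERATES FRANK-WOLFE FOR SMOOTH CONVEX LOSSES ON EVERY COMPACT CONVEX SET IN $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging past gradients speeds up the Frank-Wolfe (FW) algorithm in experiments, yet its guarantee on general constraint sets has remained $\mathcal O(1/k)$. This work proves a faster rate for a randomized form of long-term averaging. The weights are drawn at random, and vanishing perturbations are added to the averaged gradient and to the query point. An iteration uses one gradient, one linear minimization and $\mathcal O(d)$ memory. For every convex loss with $L$-Lipschitz gradient on $\mathbb R^d$, every compact convex set of diameter $D$, and every $k\ge\max\{2,d^2\}$, the last iterate has expected error $\mathcal O(LD^2d^{2/3}\ln k/k^{4/3})$. A computable optimality gap obeys the same bound. Neither curvature of the set nor growth of the loss is assumed. By contrast, vanilla FW and short-term averaging with their usual step sizes have worst-case error $\Omega(1/k)$ already in the plane.

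***Index Terms*—** Frank-Wolfe method, gradient averaging, acceleration, randomized algorithms

## 1. INTRODUCTION

This paper deals with the problem

$$\min_{x\in\mathcal X} f(x)\tag{1}$$

for a smooth convex loss $f$ and a compact convex set $\mathcal X\subset\mathbb R^d$. A minimizer is denoted by $x^*$. The FW method [1, 2] accesses $\mathcal X$ only by minimizing linear functions, and it stores only a few vectors. This makes it attractive for sets such as nuclear-norm balls and combinatorial polytopes.

Its weakness is the zigzag of its iterates, which can hold the error near $1/k$ even in fixed dimension [3]. Faster rates have been derived from extra structure, such as a polytope together with growth of the loss [4, 5], or a curved constraint set [6]. Even the recent $o(1/k)$ guarantee for general smooth convex losses [7] imposes a curvature condition on $\mathcal X$.

Zhang, Li and Giannakis [8] proposed to reduce the zigzag by passing a weighted average of gradients to the linear subproblem; uniform averages appear earlier in [9]. Long-term averaging gave a marked speedup in the tests of [8]. However, the rates proved there and in [10] are $\mathcal O(1/k)$, and the faster rates of the related method [11] concern particular norm balls with an active constraint. Can gradient averaging improve the exponent of FW on an arbitrary constraint set?

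Any such improvement must depend on $d$, since a convex combination of $k\le d/2$ vertices of a simplex can have error $\Omega(1/k)$ [2]. In fixed dimension, localization schemes need only logarithmically many oracle calls [12], but they give up the light FW iteration. Randomized smoothing reduces the number of parallel rounds, while still using order $1/\epsilon$ linear minimizations for accuracy $\epsilon$ [13].

We answer the question for a randomized form of long-term averaging. The results are as follows.

i) If $f$ is convex and smooth on $\mathbb R^d$, the expected last-iterate error is $\mathcal O(d^{2/3}\ln k/k^{4/3})$ for $k\ge\max\{2,d^2\}$, on every compact convex set. To our knowledge, no exponent above one was known in this generality for an FW iteration with one oracle call per step and $\mathcal O(d)$ memory.

ii) The generalized FW gap of [8] obeys the same bound, so the faster rate can be certified while the algorithm runs.

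iii) Vanilla FW and the two short-memory schemes of [8] have worst-case error $\Omega(1/k)$ for quadratic losses on the planar $\ell_1$ ball.

Several ingredients have precedents. Perturbing a linear oracle to stabilize it goes back at least to [14], and random-walk perturbations were used to limit switching in [15]. Those switching bounds concern losses that do not depend on the perturbation, whereas our gradients depend on its whole past. We handle this dependence by combining the volume preservation of alternating updates [16, 17] with a time reversal in the spirit of [18]. The random weights act as a stratified quadrature rule [19].

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $\xi$ is a standard Gaussian vector in $\mathbb R^d$. The supporting hyperplane of $f$ at $z$ is $\ell_z(x):=f(z)+\langle\nabla f(z),x-z\rangle$.

## 2. PRELIMINARIES

The following conditions are in force throughout.

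**Assumption 1.** *(Smoothness.) $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$, where $L>0$.*

**Assumption 2.** *(Convexity.) The loss $f$ is convex on $\mathbb R^d$.*

**Assumption 3.** *(Constraint set.) $\mathcal X$ is nonempty, compact and convex, with diameter at most $D$, where $D>0$.*

These are the assumptions of [8], except that the first two are imposed on $\mathbb R^d$ rather than on $\mathcal X$. Linear subproblems are solved exactly.

Starting from $x_0\in\mathcal X$ and $g_0=\nabla f(x_0)$, the scheme of [8] iterates

$$g_{k+1}=(1-\delta_k)g_k+\delta_k\nabla f(x_k),\quad v_{k+1}\in\arg\min_{x\in\mathcal X}\langle g_{k+1},x\rangle,\quad x_{k+1}=(1-\eta_k)x_k+\eta_kv_{k+1}.\tag{2}$$

Vanilla FW has $\delta_k=1$. The short-term and exponential averages, FW-SA and FW-EA, keep $\delta_k$ bounded away from zero for $k\ge1$. The long-term average, FW-LA, uses $\delta_k=\eta_k=2/(k+2)$.

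Two standard inequalities will be needed; see, e.g., [20].

**(G)** If $\psi$ is $l$-Lipschitz, then $\mathbb E\,e^{t(\psi(\xi)-\mathbb E\psi(\xi))}\le e^{t^2l^2/2}$ for all real $t$.

**(H)** Let $X_k$ be martingale differences with $|X_k|\le m_k$, where $m_k$ is predictable. Fix $t,\lambda>0$. With probability at least $1-e^{-\lambda}$,
$$\sum_{k\le n}X_k\le\frac\lambda t+\frac t2\sum_{k\le n}m_k^2\quad\text{for all }n.$$
This is Hoeffding's lemma combined with the maximal inequality for nonnegative supermartingales.

## 3. FW WITH RANDOMIZED AVERAGE GRADIENTS

### 3.1. Randomized averages

Alg. 1 lists *FW with randomized averages (FW-RA)*. All random draws are independent, and none depends on the iterates or on the horizon $K$.

**Algorithm 1** FW-RA

1. **Initialize:** $z_0=x_0\in\mathcal X$, $g_0=0$, $A_0=B_0=0$. Draw $\zeta$ uniformly from the ball $\{\|\zeta\|\le D\}$.
2. **for** $k=0,1,\dots,K-1$ **do**
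3. $\quad$ Draw $A_{k+1}$ and $B_{k+1}$ uniformly from $[(k+1)^2,(k+2)^2]$, and $\xi_{k+1}\sim\mathcal N(0,I)$.
4. $\quad\delta_k=1-B_k/B_{k+1}$, $\ \eta_k=1-A_k/A_{k+1}$
5. $\quad g_{k+1}=(1-\delta_k)g_k+\delta_k\nabla f(z_k)+\kappa_{k+1}\xi_{k+1}/B_{k+1}$
6. $\quad v_{k+1}\in\arg\min_{x\in\mathcal X}\langle g_{k+1},x\rangle$
7. $\quad x_{k+1}=(1-\eta_k)x_k+\eta_kv_{k+1}$, $\ z_{k+1}=x_{k+1}+\zeta/A_{k+1}$
8. **end for**
9. **Return:** $x_K$

Both $\delta_k$ and $\eta_k$ have mean close to $2/k$, as in FW-LA. Each $x_k$ is feasible, and the query point $z_k$ lies within $D/k^2$ of it. Since $g_k$ has a density for $k\ge1$, ties in line 6 have probability zero. We may therefore assume that they are broken by a fixed Borel rule.

**Geometric interpretation.** Write $h_k:=\nabla f(z_k)$ and $\ell_k:=\ell_{z_k}$. The averaged hyperplane

$$\Phi_K:=\frac1{B_K}\sum_{j=0}^{K-1}(B_{j+1}-B_j)\,\ell_j$$

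lies below $f$, and $v_K$ minimizes a slightly tilted copy of it. As in [8], this yields the generalized gap

$$\mathrm{gap}_K:=f(x_K)-\min_{x\in\mathcal X}\Phi_K(x)\ \ge\ f(x_K)-f(x^*).$$

Given function values, it can be evaluated with one more stored vector, one more scalar and one more linear minimization.

### 3.2. Parameter choices

We take

$$\kappa_k=\theta LD\,(dk)^{1/6}\tag{3}$$

for a fixed $\theta>0$, for example $\theta=1$. A wrong guess of $L$ changes only $\theta$, and hence only the constant in the rate.

For the analysis, translate and rescale so that $L=D=1$, $x^*=0$ and $f(0)=0$. Put $g^*:=\nabla f(0)$. Then $\mathcal X$ lies in the unit ball, and $\langle g^*,x\rangle\ge0$ on $\mathcal X$. No bound on $\|g^*\|$ is assumed. In this section and in the Appendix, $\lesssim$ and $\mathcal O(\cdot)$ hide constants that depend only on $\theta$.

Fix $K\ge\max\{2,d^2\}$ and $\lambda\ge1$, and define

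$$N:=(dK)^{1/3}\sqrt{\lambda\ln K}\ \ge 1,\qquad r:=\sqrt d+\sqrt{2(\lambda+\ln K)}.$$

By (G), the event $\mathcal D:=\{\|\xi_k\|\le r\text{ for all }k\le K\}$ has probability at least $1-e^{-\lambda}$. Since $K\ge d^2$, we also have $\kappa_Kr\lesssim N$.

### 3.3. Stability of the linear subproblem

Let $G_k:=B_kg_k$ and $Y_k:=A_kx_k+\zeta$. For $k\ge1$ we have $z_k=Y_k/A_k$ and

$$G_k=G_{k-1}+(B_k-B_{k-1})h_{k-1}+\kappa_k\xi_k,\qquad Y_k=Y_{k-1}+(A_k-A_{k-1})v_k.\tag{4}$$

It is convenient to stop accumulating hyperplanes when their total weight reaches the deterministic value $k^2$. This gives the affine function

$$\Lambda_k(x):=\sum_{j=0}^{k-1}\big(\min\{B_{j+1},k^2\}-B_j\big)\ell_j(x)+\sum_{j=1}^{k-1}\kappa_j\langle\xi_j,x\rangle .$$

Its gradient $\Gamma_k$ satisfies

$$G_k=\Gamma_k+\kappa_k\xi_k+(B_k-k^2)h_{k-1}.\tag{5}$$

The first lemma limits the total effect of the perturbations on convex functions of $\Gamma_k$, however the gradients react to them. Proofs of the lemmas and of Theorem 1 are in the Appendix.

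**Lemma 1.** *Let $\psi_2,\dots,\psi_K$ be deterministic convex functions on $\mathbb R^d$ with Lipschitz constants $l_k$. Let $\sigma^2:=\sum_{k=2}^K\kappa_k^2l_k^2$. On $\mathcal D$, except for an event of probability at most $e^{-\lambda}/K$,*

$$\sum_{k=2}^K\big[\psi_k(\Gamma_k+\kappa_k\xi_k)-\psi_k(\Gamma_k)\big]\lesssim\sigma\sqrt{d\lambda\ln K}.$$

Lemma 1 controls the zigzag. Consider the convex, 1-Lipschitz function $S(G):=-\min_{x\in\mathcal X}\langle G,x\rangle$. Fix a deterministic radius $R\ge\kappa_K$. Let $\mathcal V_k$ be the set of all points that minimize $\langle\Gamma_k+u,\cdot\rangle$ over $\mathcal X$ for some $\|u\|\le R$. Define

$$J(G):=\mathbb E\,S(G+R\xi)-S(G),\qquad \omega_k:=\min\Big\{1,\frac{88J(\Gamma_k)}R\Big\},\qquad q_k:=S(\Gamma_k+\kappa_k\xi_k)-S(\Gamma_k).$$

**Lemma 2.** *The diameter of $\mathcal V_k$ is at most $\omega_k$. With probability at least $1-4e^{-\lambda}$, the event $\mathcal D$ occurs and*

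$$\sum_{k=1}^K\omega_k\lesssim1+RN,\qquad\max_{n\le K}\sum_{k=1}^nq_k\lesssim N^2.$$

### 3.4. An almost conserved quantity

Interpolate $Y$ linearly by setting

$$Y(t):=Y_{k-1}+(t-A_{k-1})v_k\quad\text{for }t\in[A_{k-1},A_k].$$

For $t\ge1$, let $z(t):=Y(t)/t$. Define

$$\varphi(t):=tf(z(t))-\langle g^*,\zeta\rangle,\qquad H_k:=\varphi(k^2)-\min_{\mathcal X}\Lambda_k .$$

The quantity $H_k$ is essentially $k^2$ times the gap.

Assumptions 1 and 2 give $f(z)-\langle g^*,z\rangle\ge\frac12\|\nabla f(z)-g^*\|^2$. Moreover, $Y(t)-\zeta\in t\mathcal X$ and $\Lambda_k(0)\le0$. It follows that

$$H_k\ge\varphi(k^2),\qquad\varphi(t)\ge\frac t2\|\nabla f(z(t))-g^*\|^2\ge0.\tag{6}$$

Fix a deterministic $w\ge\max\{1,\kappa_Kr\}$. Call step $k$ *regular* if $\mathcal D$ occurs and

$$(j+1)\|h_j-g^*\|\le w\quad\text{for all }0\le j<k.$$

Let $\mathcal F_k$ be generated by $\zeta$, by *all* of $\xi_1,\dots,\xi_K$, and by $A_j,B_j$ for $j\le k$. Both $\omega_k$ and the regularity of step $k$ are determined by $\mathcal F_{k-1}$. Finally, put $a_k:=2k+1$ and $c_k:=\ell_{k-1}(v_k)$.

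**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that the following holds with $R=C_0w$. For each $1\le k<K$ there is an $\mathcal F_{k+1}$-measurable variable $E_k$ such that, whenever step $k$ is regular,*

$$H_{k+1}-H_k\le q_k+\frac{a_k}2(c_{k+1}-c_k)+E_k+\mathcal O(\omega_k),\tag{7}$$

$$|c_k|+|c_{k+1}|\lesssim\frac wk,\qquad|E_k|\lesssim1+w\omega_k,\qquad\big|\mathbb E[E_k\mid\mathcal F_{k-1}]\big|\lesssim\omega_k.\tag{8}$$

The usual FW analysis lets $H_k$ grow by a constant per step, which gives the rate $1/k$. Lemma 3 shows that, with random weights, the mean discretization error is instead controlled by $\omega_k$. By Lemma 2, $\omega_k$ is small on average.

### 3.5. Convergence of FW-RA

Combining Lemmas 2 and 3 gives the main result, stated in the original units.

**Theorem 1.** *Under Assumptions 1–3, run FW-RA with (3). There is a constant $C$, depending only on $\theta$, such that for every $K\ge\max\{2,d^2\}$ and $\lambda\ge1$, with probability at least $1-7e^{-\lambda}$,*

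$$f(x_K)-f(x^*)\le\mathrm{gap}_K\le C\lambda^3\,\frac{LD^2d^{2/3}\ln K}{K^{4/3}}.$$

The bound depends on $\mathcal X$ only through $D$ and $d$. It holds wherever the minimizers lie, and whether or not they are unique.

**Corollary 1.** *In the setting of Theorem 1,*

$$\mathbb E[\mathrm{gap}_K]=\mathcal O\Big(\frac{LD^2d^{2/3}\ln K}{K^{4/3}}\Big).$$

*Moreover, almost surely $\mathrm{gap}_K=\mathcal O(LD^2d^{2/3}\ln^4K/K^{4/3})$ for all sufficiently large $K$.*

*Proof.* For the first claim, integrate the tail bound over $\lambda$. For the second, take $\lambda=2\ln K$ and apply the Borel–Cantelli lemma. □

**Tightness for FW-RA.** The exponent $4/3$ is the exact worst-case exponent of this algorithm. Take $\mathcal X=[0,1]$, $f(x)=K^{-4/3}x$ and $L=D=1$. Given the weights, $G_k$ is Gaussian for each $k\le K$, with mean at most $4k^{2/3}$ and standard deviation $\gtrsim k^{2/3}$. Hence $v_k=1$ with probability bounded away from zero, and $\mathbb Ef(x_K)\gtrsim K^{-4/3}$.

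## 4. COMPARISON WITH SHORT-TERM AVERAGES

The next result shows that no bound like Theorem 1 holds for vanilla FW, FW-SA or FW-EA with the parameters analyzed in [8].

**Theorem 2.** *Let $\mathcal X$ be the unit $\ell_1$ ball in $\mathbb R^2$. Run (2) with $\eta_k=2/(k+k_0)$ for a fixed $k_0\ge2$, and with $\delta_k\in[\delta,1]$ for $k\ge1$, where $\delta>0$. For every sufficiently large $K$, there is a convex quadratic $f$ with $L\le2$ such that, for every $x_0\in\mathcal X$,*

$$f(x_K)-f(x^*)=\Omega(\delta/K).$$

*Proof.* Let $\gamma:=\delta\eta_K/41$, $u(x):=x^{(1)}+x^{(2)}/9$ and

$$f(x):=\tfrac12u(x)^2-\gamma x^{(2)}.$$

Write $u_k:=u(x_k)$. Then $g_k=(p_k,\ p_k/9-\gamma)$, where $p_{k+1}=(1-\delta_k)p_k+\delta_ku_k$. The vertex $e:=(0,1)$ can be chosen as $v_k$ only if $|p_k/9-\gamma|\ge|p_k|$, which forces $|p_k|\le9\gamma/8$.

Suppose that $v_k=v_{k+1}=v_{k+2}=e$ for some $1\le k\le K-2$. The recursion for $p$ gives $|u_k|,|u_{k+1}|\le9\gamma/(4\delta)$. Since $u_{k+1}=(1-\eta_k)u_k+\eta_k/9$, we obtain $\eta_k\le81\gamma/(2\delta)<\eta_K$. This is impossible, because $\eta_k$ is decreasing.

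Thus at least one of any three consecutive vertices differs from $e$. The weight of $v_s$ in $x_K$ is proportional to $s+k_0-2$, and that of $x_0$ is $\mathcal O(K^{-2})$. Hence $x_K^{(2)}\le2/3+\mathcal O(1/K)$.

The feasible point $(-1/10,\,9/10)$ has loss $-9\gamma/10$, while $f(x_K)\ge-\gamma x_K^{(2)}$. The error is therefore at least $\gamma\,(9/10-2/3-\mathcal O(1/K))$. □

## 5. CONCLUSIONS AND FUTURE WORK

Randomized long-term averaging raises the worst-case exponent of FW from $1$ to $4/3$ in every fixed dimension. This holds on arbitrary compact convex sets, for losses that are smooth and convex on $\mathbb R^d$. The iteration keeps the cost of FW, and the generalized gap certifies the faster rate.

The new bound improves on $LD^2/K$ only once $K$ exceeds $d^2$, up to constant and logarithmic factors, whereas the known obstruction ends at $K$ of order $d$. It remains open whether the factor $d^{2/3}$ can be reduced, and whether other predetermined weights reach the exponent $2$. We also do not know whether the unrandomized FW-LA of [8] beats $1/K$ in fixed dimension.

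## APPENDIX

### A. Proof of Lemma 1

Assume $\sigma>0$, and condition on all the weights $A_k,B_k$. Let $\psi_k'$ be a Borel selection of subgradients of $\psi_k$. By convexity, the sum in the lemma is at most

$$Z:=\sum_{k=2}^K\kappa_k\big\langle\xi_k,\ \psi_k'(\Gamma_k+\kappa_k\xi_k)\big\rangle .$$

**Volume preservation.** Consider the state $s_k:=(Y_k,G_k)\in\mathbb R^{2d}$. For $k\ge2$ and fixed $\xi_k$, the update (4) first adds to $G$ a function of $Y$, and then adds to $Y$ a function of $G$. Each operation is a Borel bijection of $\mathbb R^{2d}$, and by Fubini's theorem it preserves Lebesgue measure.

The state $s_1$ is obtained by such an operation from the independent pair $(\zeta,\ B_1h_0+\kappa_1\xi_1)$. Its density is therefore at most

$$\rho:=\frac{(2\pi\kappa_1^2)^{-d/2}}{\mathrm{vol}(\text{unit ball})}.$$

Consequently, $(s_K,\xi_2,\dots,\xi_K)$ has density at most $\rho$ with respect to the product of Lebesgue measure and the standard Gaussian measure.

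**Time reversal.** Work under this product measure, and fix $s_K$. Inverting (4) expresses $s_k$ as a function of $\xi_{k+1},\dots,\xi_K$. The state $s_k$ determines $Y_{k-1}$, and hence $h_{k-1}$. By (5), it therefore determines $\Gamma_k+\kappa_k\xi_k$.

Thus the vector paired with $\xi_k$ in $Z$ depends only on $\xi_{k+1},\dots,\xi_K$. Integrating out $\xi_2,\xi_3,\dots$ in this order bounds the Gaussian mean of $e^{tZ}$ by $e^{t^2\sigma^2/2}$. Returning to the true law, for every Borel set $\mathcal B\subset\mathbb R^{2d}$ and every $y>0$,

$$\mathbb P(Z>y,\ s_K\in\mathcal B)\le\rho\,\mathrm{vol}(\mathcal B)\,e^{-y^2/(2\sigma^2)}.\tag{9}$$

**The range of the final state.** We have $\|h_j-g^*\|\le\|z_j\|\le2$. Hence, on $\mathcal D$,

$$\|Y_K\|\le(K+1)^2+1,\qquad\|G_K-B_Kg^*\|\le2(K+1)^2+K\kappa_Kr.$$

Let $\mathcal B$ be this product of two balls. Enclosing the second ball in a cube gives

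$$\ln\big(\rho\,\mathrm{vol}(\mathcal B)\big)\le d\ln\big((K+1)^2+1\big)+d\ln\frac{2(K+1)^2+K\kappa_Kr}{\kappa_1}\lesssim d\lambda\ln K.$$

Choose $y$ to be a sufficiently large constant multiple of $\sigma\sqrt{d\lambda\ln K}$. Then (9) is at most $e^{-\lambda}/K$, uniformly in the weights. □

### B. Proof of Lemma 2

**The diameter.** Let $v^\circ$ minimize $\langle\Gamma_k,\cdot\rangle$ over $\mathcal X$, and set

$$b(u):=S(\Gamma_k+u)-S(\Gamma_k)+\langle u,v^\circ\rangle.$$

This function is convex and nonnegative, with $b(0)=0$ and $\mathbb E_\xi\, b(R\xi)=J(\Gamma_k)$.

For a unit vector $e$, the event $\langle\xi,e\rangle\ge2$ has probability greater than $1/44$. Conditionally on it, $\xi$ has mean $me$ with $m\ge2$. Jensen's inequality gives $b(mRe)\le44J(\Gamma_k)$. By convexity, $b\le44J(\Gamma_k)$ on the ball of radius $2R$.

Let $v\in\mathcal V_k$. Then $v^\circ-v$ is a subgradient of $b$ at some $u$ with $\|u\|\le R$. Moving from $u$ a distance $R$ along this subgradient shows that $R\|v^\circ-v\|\le44J(\Gamma_k)$. Since $\mathcal X$ has diameter at most one, the first claim follows.

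**The sums of $q_k$.** For each $n\le K$, apply Lemma 1 with $\psi_k=S$ for $k\le n$ and $\psi_k=0$ otherwise. Here $\sigma\lesssim d^{1/6}K^{2/3}$, so the resulting bound is $\mathcal O(N^2)$. Also, $q_1\le\kappa_1r\lesssim N$ on $\mathcal D$. The exceptional events have total probability at most $e^{-\lambda}$.

**The sum of $\omega_k$.** Put $n_k:=\lceil R^2/\kappa_k^2\rceil\le2R^2/\kappa_k^2$, and define

$$\psi_k(G):=\sum_{i=0}^{n_k-1}\mathbb E\,S\big(G+\sqrt i\,\kappa_k\xi\big).$$

This function is convex and $n_k$-Lipschitz. Adding an independent Gaussian makes the sum telescope:

$$\mathbb E\,\psi_k(G+\kappa_k\xi)-\psi_k(G)=\mathbb E\,S\big(G+\sqrt{n_k}\,\kappa_k\xi\big)-S(G)\ \ge\ J(G).$$

The inequality holds because $t\mapsto\mathbb ES(G+t\xi)$ is even and convex.

For these functions, $\sigma^2=\sum_k\kappa_k^2n_k^2\lesssim R^4d^{-1/3}K^{2/3}$. Given $\zeta$ and the weights, $\Gamma_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. Applying (G) successively shows that, with probability at least $1-e^{-\lambda}$,

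$$\sum_{k=2}^KJ(\Gamma_k)\le\sum_{k=2}^K\big[\psi_k(\Gamma_k+\kappa_k\xi_k)-\psi_k(\Gamma_k)\big]+\sigma\sqrt{2\lambda}.$$

On $\mathcal D$, outside one more exceptional event, Lemma 1 bounds the right side by $\mathcal O(R^2N)$. Hence $\sum_k\omega_k\lesssim1+RN$. Including the complement of $\mathcal D$, the total failure probability is at most $4e^{-\lambda}$. □

### C. Proof of Lemma 3

All the points $z_k$ and $z(t)$ have norm at most $2$, and $\|z'(t)\|\le3/t$ away from the breakpoints. Thus $z_{k-1}$, $z_k$ and $z(t)$, for $t\in[k^2,(k+1)^2]$, are within $\mathcal O(1/k)$ of one another.

For $\|z\|,\|\tilde z\|\le2$ and $x\in\mathcal X$, we have

$$|\ell_z(x)-\ell_{\tilde z}(x)|\le5\|z-\tilde z\|,\qquad-3\|\nabla f(z)-g^*\|\le\ell_z(x)\le\langle\nabla f(z),x\rangle.\tag{10}$$

The first bound follows from the identity

$$\ell_z(x)-\ell_{\tilde z}(x)=f(z)-\ell_{\tilde z}(z)+\langle\nabla f(z)-\nabla f(\tilde z),x-z\rangle.$$

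The other two follow from $f(z)\ge\langle g^*,z\rangle$, $\langle g^*,x\rangle\ge0$ and $\ell_z(0)\le0$.

Now condition on $\mathcal F_{k-1}$, and suppose that step $k$ is regular. The estimates below hold for all values of $B_k$, $A_k$ and $B_{k+1}$.

**Step 1: all relevant minimizers lie in $\mathcal V_k$.** The weight of $\ell_j$ in $\Lambda_k$ is at most $4(j+1)$, and each $\kappa_j\xi_j$ has norm at most $w$. Regularity therefore gives $\|\Gamma_k-k^2g^*\|\le5kw$. Since $\|h_k-h_{k-1}\|=\mathcal O(1/k)$, it follows that

$$\|h-g^*\|+\|h-\Gamma_k/k^2\|=\mathcal O(w/k)\quad\text{for }h\in\{h_{k-1},h_k\},\tag{11}$$

with an absolute constant. Consider any vector

$$\Gamma_k+sh_{k-1}+s'h_k+u,\qquad0\le s,s'\le8k,\quad\|u\|\le2w.\tag{12}$$

By (11), it equals $(1+(s+s')/k^2)\Gamma_k$ plus a vector of norm at most $C_0w$, for an absolute constant $C_0\ge1$. Positive scaling does not change minimizers, so all its minimizers lie in $\mathcal V_k$. The vectors $\Gamma_k$, $G_k$, $\Gamma_{k+1}$ and $G_{k+1}$ are all of the form (12).

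For $v,v'\in\mathcal V_k$, optimality gives $\langle\Gamma_k,v\rangle\le R$ and $|\langle\Gamma_k,v-v'\rangle|\le R\|v-v'\|$. Together with (11), this yields

$$\langle h,v\rangle\le\mathcal O\Big(\frac wk\Big),\qquad|\langle h,v-v'\rangle|\lesssim\frac{w\omega_k}k\qquad\text{for }h\in\{h_{k-1},h_k\}.\tag{13}$$

The bound on $|c_k|+|c_{k+1}|$ in (8) follows from (10), (11) and (13).

**Step 2: the increment of $\varphi$.** Abbreviate $a:=a_k$, and define

$$\alpha:=(k+1)^2-A_k-\frac a2,\qquad\beta:=(k+1)^2-B_k-\frac a2.$$

These are independent and uniform on $[-a/2,a/2]$. Also define

$$\bar\ell_k:=\mathbb E[\ell_k\mid\mathcal F_{k-1},B_k],\qquad\bar v_k:=\mathbb E[v_k\mid\mathcal F_{k-1}].$$

Direct differentiation gives $\varphi'(t)=\ell_{z(t)}(Y'(t))$. Therefore

$$\varphi((k+1)^2)-\varphi(k^2)=\int_{k^2}^{(k+1)^2}\ell_{z(t)}(v_k)\,dt+\int_{A_k}^{(k+1)^2}\langle\nabla f(z(t)),v_{k+1}-v_k\rangle\,dt.$$

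Let $\tilde z(t):=(Y_{k-1}+(t-A_{k-1})v_k)/t$. This is the value that $z_k$ takes when $A_k=t$, so the integral of $\ell_{\tilde z(t)}$ over $[k^2,(k+1)^2]$ equals $a\bar\ell_k$. On this interval, $\|z(t)-\tilde z(t)\|\le a\omega_k/k^2$.

Replace $z(t)$ by $\tilde z(t)$ in the first integral and by $z_k$ in the second. By (10) and smoothness, each replacement costs $\mathcal O(\omega_k)$. Hence

$$\varphi((k+1)^2)-\varphi(k^2)=a\bar\ell_k(v_k)+\Big(\frac a2+\alpha\Big)\langle h_k,v_{k+1}-v_k\rangle+\mathcal O(\omega_k).\tag{14}$$

**Step 3: the increment of $-\min\Lambda$.** By definition,

$$\Lambda_{k+1}=\Lambda_k+\kappa_k\langle\xi_k,\cdot\rangle+a\ell_{k-1}+\Big(\frac a2+\beta\Big)(\ell_k-\ell_{k-1}).$$

Add the three terms one at a time, and track the minimum over $\mathcal X$.

The first term lowers the minimum by $q_k$.

For the second, add $s\ell_{k-1}$ with $s$ running from $0$ to $a$. The minimum is concave and Lipschitz in $s$. Its derivative is almost everywhere $\ell_{k-1}$ evaluated at the current minimizer. By (5), this minimizer is the value that $v_k$ takes when $B_k=k^2+s$. The minimum therefore changes by exactly $a\ell_{k-1}(\bar v_k)$.

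The third term changes the minimum by at least its own value at a minimizer of $\Lambda_{k+1}$. That minimizer lies in $\mathcal V_k$, and the term has gradient of norm $\mathcal O(1)$. Replacing the minimizer by $v_k$ thus costs $\mathcal O(\omega_k)$.

Altogether,

$$\min_{\mathcal X}\Lambda_k-\min_{\mathcal X}\Lambda_{k+1}\le q_k-a\ell_{k-1}(\bar v_k)-\Big(\frac a2+\beta\Big)(\ell_k-\ell_{k-1})(v_k)+\mathcal O(\omega_k).\tag{15}$$

Adding (14) and (15) and collecting terms gives (7), with

$$E_k:=a(\bar\ell_k-\ell_k)(v_k)+a\langle h_{k-1},v_k-\bar v_k\rangle-\beta(\ell_k-\ell_{k-1})(v_k)+\alpha\langle h_k,v_{k+1}-v_k\rangle.$$

**Step 4: the size and mean of $E_k$.** The first and third terms are $\mathcal O(1)$ by (10). The second and fourth are $\mathcal O(w\omega_k)$ by (13). This proves the bound on $|E_k|$. The first two terms have conditional mean zero, so it remains to treat the last two.

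For the third term, let $v^\circ$ be the selected minimizer of $\langle\Gamma_k,\cdot\rangle$, and put

$$z^\circ:=\frac{Y_{k-1}+(A_k-A_{k-1})v^\circ}{A_k}.$$

Then $\|v_k-v^\circ\|\le\omega_k$ and $\|z_k-z^\circ\|\lesssim\omega_k/k$. By (10) and $\|h_k-h_{k-1}\|=\mathcal O(1/k)$,

$$(\ell_k-\ell_{k-1})(v_k)=(\ell_{z^\circ}-\ell_{k-1})(v^\circ)+\mathcal O(\omega_k/k).$$

The first expression on the right does not depend on $B_k$. Since $\beta$ is centered and $|\beta|\lesssim k$, the third term has conditional mean $\mathcal O(\omega_k)$.

For the fourth term, condition also on $B_k$. This fixes $v_k$ and

$$W:=G_k+\kappa_{k+1}\xi_{k+1},\qquad t_1:=(k+1)^2-B_k,\qquad t_2:=(k+2)^2-B_k.$$

We have $G_{k+1}=W+th_k$, where $t$ is uniform on $[t_1,t_2]$ and independent of $A_k$. Define

$$\tilde S(G):=S(G)+\langle G,v_k\rangle,\qquad\chi(h):=\frac{\tilde S(W+t_1h)-\tilde S(W+t_2h)}{t_2-t_1}.$$

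Integrating the derivative of $t\mapsto\tilde S(W+th_k)$ shows that the mean of $\langle h_k,v_{k+1}-v_k\rangle$ over $B_{k+1}$ equals $\chi(h_k)$.

The four vectors $W+t_ih$, with $i\in\{1,2\}$ and $h\in\{h_{k-1},h_k\}$, have the form (12). At each of them, the convex function $\tilde S$ has a subgradient $v_k-v$ with $v\in\mathcal V_k$, whose norm is at most $\omega_k$. Consequently,

$$|\chi(h_k)-\chi(h_{k-1})|\le\frac{t_1+t_2}{t_2-t_1}\,\omega_k\|h_k-h_{k-1}\|\lesssim\frac{\omega_k}k.$$

The value $\chi(h_{k-1})$ does not depend on $A_k$. Since $\alpha$ is centered and $|\alpha|\lesssim k$, the fourth term also has conditional mean $\mathcal O(\omega_k)$. □

### D. Proof of Theorem 1

Set $w:=M\lambda N$ and $R:=C_0w$. The constant $M\ge1$ will depend only on $\theta$, and all implied constants below are independent of $M$. For large $M$ we have $w\ge\max\{1,\kappa_Kr\}$, so Lemmas 2 and 3 apply. On the event of Lemma 2,

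$$\sum_{k\le K}\omega_k\lesssim wN,\qquad\max_{n\le K}\sum_{k\le n}q_k\lesssim N^2.\tag{16}$$

**The fluctuations.** For $k<K$, let $X_k:=E_k-\mathbb E[E_k\mid\mathcal F_{k-1}]$ if step $k$ is regular, and $X_k:=0$ otherwise. Then $X_k$ is $\mathcal F_{k+1}$-measurable and has mean zero given $\mathcal F_{k-1}$. The even and odd subsequences are therefore martingale difference sequences. By (8), they have predictable bounds $m_k\lesssim1+w\omega_k$.

Since $\omega_k\le1$ and $K\lesssim N^3$, (16) gives $\sum_km_k^2\lesssim w^3N$. Apply (H) to both subsequences with $t=(\lambda/(w^3N))^{1/2}$. Outside a further event of probability at most $2e^{-\lambda}$,

$$\max_{n<K}\sum_{k\le n}X_k\lesssim\sqrt{\lambda w^3N}=\frac{w^2}{\sqrt M}.\tag{17}$$

From now on, assume that $\mathcal D$, (16) and (17) hold.

**Every step is regular.** Step 1 is regular because $\|h_0-g^*\|\le1$. Smoothness gives $\varphi(1)\le\langle g^*,v_1\rangle+2$. By (10), $\langle g^*,v_1\rangle\le c_1+4$ and $-\min_{\mathcal X}\Lambda_1\le3$. Hence $H_1\lesssim w$.

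Suppose that step $n<K$ is regular, so that all earlier steps are regular too. Summation by parts and (8) give

$$\sum_{k=1}^n\frac{a_k}2(c_{k+1}-c_k)=\frac{a_n}2c_{n+1}-\frac{a_1}2c_1-\sum_{k=2}^nc_k\lesssim w\ln K\lesssim wN.$$

Now sum (7), and use (8), (16) and (17):

$$H_{n+1}\lesssim w+N^2+wN+\frac{w^2}{\sqrt M}\lesssim\frac{w^2}{\sqrt M}.\tag{18}$$

Since $\|z_n-z((n+1)^2)\|=\mathcal O(1/n)$, inequality (6) yields

$$(n+1)\|h_n-g^*\|\le\sqrt{2H_{n+1}}+\mathcal O(1)\lesssim M^{-1/4}w.$$

For sufficiently large $M$, the left side is at most $w$, so step $n+1$ is regular. By induction, all steps up to $K$ are regular, and (18) gives $H_K\lesssim w^2$.

**The last iterate.** By (8) and (10),

$$\varphi(A_K)-\varphi(K^2)=\int_{K^2}^{A_K}\ell_{z(t)}(v_K)\,dt\lesssim K\Big(|c_K|+\frac1K\Big)\lesssim w.$$

Smoothness at $z_K=x_K+\zeta/A_K$ then gives

$$A_Kf(x_K)\le\varphi(A_K)+\langle g^*-h_K,\zeta\rangle+\frac1{2A_K}\le\varphi(A_K)+3\lesssim w^2.$$

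**The averaged hyperplane.** Let $\Xi:=\sum_{j=1}^{K-1}\kappa_j\xi_j$. By (G), outside one more event of probability at most $e^{-\lambda}$,

$$\|\Xi\|\lesssim d^{1/6}K^{2/3}\big(\sqrt d+\sqrt{2\lambda}\big)\lesssim N^2.$$

By definition,

$$B_K\Phi_K=\Lambda_K+(B_K-K^2)\ell_{K-1}-\langle\Xi,\cdot\rangle.$$

Regularity and (10) give $\ell_{K-1}\ge-3w/K$ on $\mathcal X$. Also, $-\min_{\mathcal X}\Lambda_K\le H_K$ because $\varphi\ge0$. Hence

$$-B_K\min_{\mathcal X}\Phi_K\le H_K+\mathcal O(w)+\|\Xi\|\lesssim w^2.$$

Finally, $A_K,B_K\ge K^2$. With probability at least $1-7e^{-\lambda}$, we conclude that

$$\mathrm{gap}_K\lesssim\frac{w^2}{K^2}=M^2\lambda^3\,\frac{d^{2/3}\ln K}{K^{4/3}}.$$

Undoing the normalization multiplies this bound by $LD^2$. □
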